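\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\qedbox}{\hfill$\square$\medskip}

\begin{document}
\title{The Threshold for Majority Agreement in~an~Unknown~Disconnected~Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study majority agreement on $k \geq 3$ values when each of $n$ processors sees only its own component,
and is promised that some component has at least $\alpha n$ processors.
For fixed $k$ and large $n$, the threshold for $\alpha$ is the root of $(1-\alpha)^k = 1-2\alpha$ in $(0,\frac12)$.
This holds for deterministic protocols when the number of components is bounded by a sufficiently large constant
(depending on $k$ and $\alpha$),
and for randomised protocols with vanishing error when it is unrestricted.
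In the ternary case the threshold is $\frac{3-\sqrt5}{2}$, compared with Dowden's $\frac14$ for a known network.
If the promised size is $\frac{n-s}{2}$ and there are at most $m$ components, with $s \geq 0$ and $m \geq 3$ fixed,
we show that the largest number of values that a deterministic protocol can handle is $\Theta(n^{1/(s+2)})$.
\end{abstract}

\section{Introduction}

Suppose that failures have broken a network of $n$ processors into several components, and that a decision must still be taken.
Unanimous agreement in the sense of~\cite{Pease} is then out of reach.
The classical remedy is to let only a component holding a majority of the votes act (see~\cite{Garcia}).
Other work asks for agreement within each component separately~\cite{Chlebus,Fraigniaud}.
Dowden~\cite{Dowden} asked instead for \emph{majority agreement}.
Every processor has an input and an output in $\{1,\ldots,k\}$, and we require that: \\
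(i) more than $\frac n2$ processors have the same output, which we call the \emph{majority value}; \\
(ii) whenever all the inputs are equal, the majority value is this common input.

Dowden gave a protocol for networks whose largest component has $h$ processors, where
$h + \lfloor \frac{n-h}{k} \rfloor > \frac n2$.
Up to rounding, this condition is $h > \frac{k-2}{2(k-1)}n$.
He also proved a converse for $k \geq 3$ when the two largest components together hold at most half of the processors.
In particular, the threshold for three values is $\frac n4$.

These results assume that every processor knows the entire network,
and the protocol uses this knowledge to appoint one component to make the decision.
A component that has been cut off by failures, however, cannot see what has happened elsewhere.
In this paper, we determine how much survives when the assumption is removed.

The processors are named $1,\ldots,n$, and a network is any graph on them.
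A \emph{deterministic protocol} specifies the outputs in a component as a function of that component's names, links and inputs.
It may depend on $n$, on $k$ and on any promised bounds, but the same protocol must serve every network satisfying the promise.
A \emph{randomised protocol} is a probability distribution on deterministic protocols, so shared randomness is allowed.
The network and inputs are chosen without knowledge of the random choices.
For $\beta \geq \frac12$, we speak of \emph{$\beta$-agreement} when $\frac n2$ is replaced by $\beta n$ in~(i).
We take $k \geq 3$ throughout.

Suppose we are promised a component with at least $\alpha n$ processors.
Dowden's converse and the classical majority rule place the threshold for $\alpha$ between $\frac{k-2}{2(k-1)}$ and $\frac12$,
and we know of no better earlier bounds.
To state the answer, let
\[
\beta_k(\alpha) = \frac{\alpha}{1-(1-\alpha)^k} = \frac{1}{1+(1-\alpha)+\cdots+(1-\alpha)^{k-1}}.
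\]
This function is increasing, and equals $\frac12$ at exactly one point $\alpha_k \in (0,\frac12)$, characterised by
\[
(1-\alpha_k)^k = 1-2\alpha_k.
\]
We shall show that the threshold is $\alpha_k$.
Note that $\alpha_3 = \frac{3-\sqrt5}{2}$, and that $\frac12-\alpha_k \sim 2^{-k-1}$ as $k \to \infty$,
whereas Dowden's bound lies $\frac{1}{2(k-1)}$ below $\frac12$.
\begin{center}
\begin{tabular}{l|cccc}
$k$ & 3 & 4 & 5 & 6 \\ \hline
sufficient for a known network \cite{Dowden} & 0.250 & 0.333 & 0.375 & 0.400 \\
threshold $\alpha_k$ for an unknown network & 0.382 & 0.456 & 0.481 & 0.491
\end{tabular}
\end{center}

In Theorem~\ref{possible} and Corollary~\ref{majority}, we shall obtain agreement among $(\beta_k(\alpha)-o(1))n$ processors,
deterministically if there are $o(n)$ components and with high probability in general.
In Theorem~\ref{impossible}, we shall prove that for $\alpha<\frac12$ no larger proportion $\beta \geq \frac12$ is attainable,
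even with shared randomness and a (large) constant number of components.
Theorem~\ref{isolated} shows that deterministic protocols do need some bound on the number of components.
Finally, Theorems~\ref{ranks} and~\ref{three} treat a largest component of size close to $\frac n2$,
where three components are enough to force the right order of magnitude for $k$ in the ranges given in Corollary~\ref{values}.

Our two principal lower bounds use the following theorem of Lov\'asz~\cite{Lovasz}, conjectured by Kneser~\cite{Kneser}:
\emph{if $N \geq 2b \geq 2$ and the $b$-element subsets of an $N$-element set are coloured with at most $N-2b+1$ colours,
then two disjoint subsets have the same colour.}
Its role is to limit how well two large components can use their names to settle which of them should give way.

\section{Results}

We begin with the protocol.
As in~\cite{Dowden}, small components ignore their inputs and supply a reserve of outputs for each value.
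Here the reserves form a geometric progression, which allows several large components to act at once.

\begin{Theorem} \label{possible}
Let $k \geq 3$ and $0<\alpha<\frac12$, and consider networks having a component with at least $\alpha n$ processors. \\
(a) There is a deterministic protocol under which some input value is always output by at least $\beta_k(\alpha)n-m$ processors,
where $m$ is the number of components. \\
(b) There is a protocol using only private randomness under which, for every $\varepsilon>0$,
some input value is output by more than $(\beta_k(\alpha)-\varepsilon)n$ processors
with probability at least $1-\exp(-2\varepsilon^2 n)$.
\end{Theorem}
\textbf{Proof}
Let $z_c = \beta_k(\alpha)(1-\alpha)^{k-c}$ for $1 \leq c \leq k$, and let $Z_c = \sum_{j \geq c} z_j$, with $Z_{k+1}=0$.
Summing the geometric series gives $Z_1=1$ and
\begin{equation} \label{geometric}
z_c + \alpha Z_{c+1} = \beta_k(\alpha) \qquad (1 \leq c \leq k).
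\end{equation}

Each processor is given a \emph{default} value.
For (a), each component $S$ allocates its defaults so that, for every $c$,
exactly $\lceil Z_c|S| \rceil$ of them are at least $c$.
For (b), each processor independently takes default $c$ with probability $z_c$.
Call a component \emph{large} if it has at least $\alpha n$ processors.
A processor in a large component outputs the minimum of its default and all the inputs in that component.
Every other processor outputs its default.

Let $c$ be the least input occurring in any large component, and let $A$ be a large component in which it occurs.
Then $c$ is output by every processor in $A$ whose default is at least $c$,
and by every processor outside $A$ whose default is exactly $c$.
In (b), the expected number of such processors is
\[
Z_c|A| + z_c(n-|A|) = z_c n + Z_{c+1}|A| \geq \beta_k(\alpha)n,
\]
by~(\ref{geometric}).
This number is a sum of $n$ independent indicator variables, so by Hoeffding's inequality~\cite{Hoeffding}
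it falls short of its mean by $\varepsilon n$ or more with probability at most $\exp(-2\varepsilon^2 n)$.
In (a), the same count applies, with a rounding loss of less than one in each component.
\qedbox

\begin{Corollary} \label{majority}
Let $k \geq 3$ and $\alpha_k<\alpha<\frac12$, and put $\gamma = \beta_k(\alpha)-\frac12>0$.
Suppose some component has at least $\alpha n$ processors.
Then majority agreement can be reached deterministically if there are fewer than $\gamma n$ components,
and with probability at least $1-\exp(-2\gamma^2 n)$ for any number of components.
\end{Corollary}

In the lower bounds, every component will be a clique, so that it is determined by its set of processors.
To \emph{give} a value to a set of processors means to make it the input of each of them.
We shall need the following observation, which is a form of the trading argument from weighted voting (see~\cite{Taylor}).

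\begin{Lemma} \label{swap}
Fix a network, a deterministic protocol and two values $c \neq e$.
Consider a run in which each component is given $c$ or $e$, and the run in which these two values are interchanged.
Suppose majority agreement is reached in both runs, and also when all inputs are $c$ and when all inputs are $e$.
Then in at least one of the two runs the majority value is $c$ or $e$.
\end{Lemma}
\textbf{Proof}
Over the two runs, each component is given $c$ once and $e$ once.
The combined outputs are therefore those of the two runs with constant inputs,
and so more than $n$ of them lie in $\{c,e\}$.
Hence one run has more than $\frac n2$ outputs in $\{c,e\}$, and no third value has a majority in that run.
\qedbox

Our main result is that the proportion in Theorem~\ref{possible} is best possible.

\begin{Theorem} \label{impossible}
Let $k \geq 3$ and $0<\alpha<\frac12$, and let $\beta \geq \frac12$ satisfy $\beta>\beta_k(\alpha)$.
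Then there are $m$, $n_0$ and $p>0$, depending only on $k$, $\alpha$ and $\beta$, with the following property.
For every $n \geq n_0$ and every randomised protocol,
there is a network with at most $m$ components, one of which has at least $\alpha n$ processors,
and there is a choice of inputs, for which $\beta$-agreement fails with probability at least $p$.
In particular, this applies to majority agreement whenever $\alpha<\alpha_k$.
\end{Theorem}
\textbf{Proof}
Fix a rational $a \in (\alpha,\frac12)$ with $\beta_k(a)<\beta$, and put $r=1-2a$.
For each positive integer $t$, let $T=(t+1)^{k^2}$,
choose an integer $N \geq T/r$ for which $aN$ is an integer, and let $L=tTN$.
For each $n \geq tL$, fix a partition of the processors into $L$ \emph{atoms} whose sizes differ by at most one.
A \emph{$t$-test} consists of a network whose components are cliques on unions of atoms,
one of them with at least $\alpha n$ processors,
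together with inputs that are constant on each atom.
There are at most $(kL)^L$ such tests.

It suffices to find a $t$ such that, for all $n \geq tL$,
every deterministic protocol fails to reach $\beta$-agreement on some $t$-test.
The theorem then follows by averaging, with $m=L$, $n_0=tL$ and $p=(kL)^{-L}$.
Let us therefore suppose that for every $t$ there are an $n \geq tL$ and a deterministic protocol passing all the $t$-tests.

\medskip\noindent\emph{Step 1: two large components that behave alike.}
For a non-empty set $S$ of processors, let $\pi^c(S)$ be the probability vector whose $j$th coordinate
is the proportion of $S$ that outputs $j$ when $S$ is a component and is given $c$.
The \emph{type} of $S$ is the array $(\lfloor t\pi^c_j(S) \rfloor)_{c,j}$.
There are at most $T$ types.

List the atoms type by type, and deal them cyclically into $N$ \emph{blocks}.
Each block has $tT$ atoms, and the numbers of atoms of a given type in two blocks differ by at most one.
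Thus, if $z^c$ is the average of $\pi^c$ over all the atoms,
then its average over the atoms of any one block is $z^c+O(1/t)$.

Now colour each collection of $aN$ blocks with the type of its union.
Since $T \leq N-2aN$, Lov\'asz's theorem gives two disjoint sets $A$ and $B$ of the same type, each a union of $aN$ blocks.
Every atom has $(1+O(1/t))\frac nL$ processors,
so $A$ and $B$ each have $(a+O(1/t))n$ processors, which is at least $\alpha n$ for large $t$.
Put $x^c = a\pi^c(A)$, and note that $a\pi^c(B) = x^c+O(1/t)$.

Let $t \to \infty$ along a subsequence on which all the vectors $x^c$ and $z^c$ converge,
and from now on use these symbols for the limits.
Each $x^c$ is non-negative with coordinate sum $a$, and each $z^c$ is a probability vector.
Let $K$ be the convex hull of $z^1,\ldots,z^k$.

Let $G_1$ be the network whose components are $A$ and the individual atoms outside $A$,
and let $G_2$ be the network whose components are $A$, $B$ and the individual atoms outside $A \cup B$.
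Give $c$ to $A$ and, in $G_2$, give $e$ to $B$.
The number of remaining blocks tends to infinity.
Hence, for any $z \in K$, we can give values to these blocks in such proportions that the distributions of the outputs converge to
\[
X^c(z) = x^c+(1-a)z \quad \textrm{in } G_1, \qquad Y^{ce}(z) = x^c+x^e+rz \quad \textrm{in } G_2.
\]
These probability vectors have the following properties:
\begin{itemize}
\item[(A)] for all $c$, $e$ and $z \in K$, each of $X^c(z)$ and $Y^{ce}(z)$ has a coordinate that is at least $\beta$;
\item[(B)] coordinate $c$ of $X^c(z^c)$ is at least $\beta$;
\item[(C)] if $c \neq e$ and $z=\frac12(z^c+z^e)$, then coordinate $c$ or coordinate $e$ is at least $\beta$
in one of $X^c(z)$ and $X^e(z)$, and coordinate $c$ or coordinate $e$ is at least $\beta$ in $Y^{ce}(z)$.
\end{itemize}
Indeed, (A) and (B) are the limiting forms of requirements (i) and (ii).
For (C), give $c$ to half of the remaining blocks (rounded down) and $e$ to the others, and apply Lemma~\ref{swap}.
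The two runs have limits $X^c(z)$ and $X^e(z)$ in $G_1$, and both have limit $Y^{ce}(z)$ in $G_2$.

\medskip\noindent\emph{Step 2: identifying the majority values.}
Since $a<\beta$, property (B) gives $z^c_c>0$ for every $c$.
Hence the set $K^+$ of points of $K$ with all coordinates positive is non-empty, convex and dense in $K$.
A probability vector with three or more positive coordinates has at most one coordinate that is at least $\beta$.
So, for fixed $c$, property (A) shows that the sets $\{z \in K^+ : X^c_j(z) \geq \beta\}$, for $1 \leq j \leq k$,
partition the connected set $K^+$ into relatively closed parts.
One part must be the whole of $K^+$.
The same argument applies to $Y^{ce}$.
By continuity, there are therefore values $g(c)$ and $g(c,e)=g(e,c)$ such that
\begin{equation} \label{winner}
X^c_{g(c)}(z) \geq \beta \quad \textrm{and} \quad Y^{ce}_{g(c,e)}(z) \geq \beta \qquad \textrm{for all } z \in K.
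\end{equation}
Using $a<\beta$ again, we obtain
\begin{equation} \label{positive}
z_{g(c)}>0 \qquad \textrm{for all } c \textrm{ and all } z \in K.
\end{equation}

We claim that $g(c)=c$ for every $c$.
Suppose instead that $g(c)=v \neq c$.
By (B) and (\ref{winner}), coordinates $c$ and $v$ of $X^c(z^c)$ are both at least $\frac12$,
so $z^c$ vanishes outside $\{c,v\}$.
Take $e \notin \{c,v\}$.
Since $z^c_e=0$, it follows from (\ref{positive}) that $g(e) \neq e$,
and so, as before, $z^e$ vanishes outside $\{e,g(e)\}$.
But $z^e_v>0$ by (\ref{positive}), and so $g(e)=v$.
Now $z=\frac12(z^c+z^e)$ is positive in coordinates $c$, $e$ and $v$.
Thus $v$ is the only coordinate that is at least $\beta$ in $X^c(z)$, and likewise in $X^e(z)$.
This contradicts (C), and proves the claim.

By (\ref{positive}), every point of $K$ now has all coordinates positive.
Hence (C) and (\ref{winner}) also show that $g(c,e) \in \{c,e\}$ whenever $c \neq e$.

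\medskip\noindent\emph{Step 3: the geometric progression.}
Fix any $z \in K$, and let $u^c=2x^c+rz$.
This is a probability vector with positive coordinates, and
\[
X^c(z) = \tfrac12(u^c+z), \qquad Y^{ce}(z) = \tfrac12(u^c+u^e).
\]
Put $\sigma=2\beta-1 \geq 0$ and
\[
d_c = 2\beta-u^c_c = \sigma+\sum_{j \neq c}u^c_j > 0.
\]
Since $g(c)=c$, we have $z_c \geq d_c$.
If $c \neq e$ and $g(c,e)=e$, then $u^c_e \geq d_e$, and hence $d_c>d_e$, because $u^c$ has a third positive coordinate.

Let us relabel the values so that $d_1 \leq \cdots \leq d_k$.
For $j<c$ we must then have $g(c,j)=j$, and so $u^c_j \geq d_j$.
For $j>c$ we have $u^c_j \geq rz_j \geq rd_j$.
Consequently, if we define
\[
F_c = \sigma+\sum_{j \leq c}d_j+r\sum_{j>c}d_j \qquad (0 \leq c \leq k),
\]
then $2d_c \geq F_c$ for $1 \leq c \leq k$, and so
\[
F_{c-1} = F_c-2ad_c \leq (1-a)F_c.
\]
Write $\lambda=(1-a)^k$ and $D=\sum_j d_j$, so that $0<D \leq \sum_j z_j=1$.
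We have shown that $\sigma+rD = F_0 \leq \lambda F_k = \lambda(\sigma+D)$, that is,
\[
(1-\lambda)\sigma \leq (\lambda-r)D.
\]
The left-hand side is non-negative, so $\lambda \geq r$, and therefore $(1-\lambda)\sigma \leq \lambda-r$.
This gives
\[
\beta = \frac{1+\sigma}{2} \leq \frac{1-r}{2(1-\lambda)} = \beta_k(a),
\]
contrary to the choice of $a$.
\qedbox

The deterministic protocol of Theorem~\ref{possible} may lose one output per component through rounding.
We next show that some restriction on the number of components is unavoidable.
Without one, no deterministic protocol improves on the classical requirement of a component with more than $\frac n2$ processors.

\begin{Theorem} \label{isolated}
Let $k \geq 3$ and $n \geq 4$.
No deterministic protocol reaches majority agreement in every network
that consists of a component with $\lfloor \frac n2 \rfloor$ processors together with isolated processors.
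\end{Theorem}
\textbf{Proof}
Suppose there is such a protocol.
Say that a processor is \emph{fixed on $c$} if, when isolated, it outputs $c$ for every input.
For some value $c$, at most $\frac n3$ processors are fixed on $c$.
Choose a set $A$ of $\lfloor \frac n2 \rfloor$ processors containing all of these,
make $A$ a component, and isolate the others.

Start with all inputs equal to $c$,
and change the inputs of the isolated processors one at a time until none of them outputs $c$.
At some step, the majority value changes from $c$ to another value $e$.
Only one output changes at this step.
Hence $n$ is odd, and the numbers of outputs $c$ and $e$ pass from $\frac{n+1}{2},\frac{n-1}{2}$ to $\frac{n-1}{2},\frac{n+1}{2}$.

Take $v \notin \{c,e\}$.
By (ii), some isolated processor outputs $v$ on input $v$.
This processor belongs to the majority either just before or just after the step above.
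Changing its input to $v$ at that point leaves $\frac{n-1}{2}$ outputs $c$, $\frac{n-1}{2}$ outputs $e$ and one output $v$,
so there is no majority.
\qedbox

We now let $k$ grow with $n$, and suppose that the promised component has at least $h=\frac{n-s}{2}$ processors.
For a known network, Dowden's protocol handles every $k \leq \frac{n}{s+2}$.
Theorem~\ref{possible} handles only logarithmically many values,
but for small $s$ the names of the processors can be used to do much better.
The ranks in the next proof are Kneser's colouring~\cite{Kneser}.

\begin{Theorem} \label{ranks}
Let $k \geq 3$ and $n=2h+s$, where $0 \leq s<h$, and suppose that $n \geq 4(s+1)k^{s+2}+2mk$.
Then there is a deterministic protocol that reaches majority agreement in every network
with at most $m$ components, one of which has at least $h$ processors.
\end{Theorem}
\textbf{Proof}
Call a component \emph{large} if it has at least $h$ processors, so that there are at most two large components.
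The \emph{rank} of a large component is the smaller of $s+2$ and the least name that it contains.
Only $2h-1$ names are at least $s+2$, so two large components have different ranks.

Let $R_1=0$ and $R_{i+1}=kR_i+s+1$.
Then $R_{s+3} \leq 2(s+1)k^{s+1} \leq \frac{n}{2k}-m$.
A large component of rank $i$ assigns $R_i$ processors to output each of the $k$ values,
which is possible since $kR_i \leq R_{s+3}<h$.
Its other processors output its least input, which we call its \emph{choice}.
Every other component spreads its outputs over the $k$ values as evenly as possible.

If there are two large components and the smaller of their ranks is $i$,
then the choice of the component of rank $i$ is output at least $h-kR_i+R_{i+1} = h+s+1 > \frac n2$ times.
If $A$ is the only large component, then the number of processors that output its choice is at least
\[
|A|-kR_{s+2}+\frac{n-|A|}{k}-m \;\geq\; h-kR_{s+2}+\frac{n}{2k}-m \;\geq\; h+s+1.
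\]
In both cases the majority value is one of the inputs, so (ii) also holds.
\qedbox

The exponent $s+2$ is the chromatic number of the Kneser graph of $h$-element sets of processors.
We shall now show that it is optimal, even if there are never more than three components.

\begin{Theorem} \label{three}
Let $n=2h+s$, where $s \geq 0$ and $n \geq 100(s+1)$, and let $\Lambda=\log_2\frac{n}{s+1}$.
Suppose a deterministic protocol reaches majority agreement on $k$ values in every network
with at most three components, the largest of which has exactly $h$ processors.
Then
\[
k \leq 500\min\{s+2,\Lambda\}\left(\frac{n}{s+1}\right)^{1/(s+2)}.
\]
\end{Theorem}
\textbf{Proof}
The right-hand side is at least $1000$, so we may assume that $k \geq 1000$.
Put
\[
q=\left\lfloor \frac n2 \right\rfloor+1, \qquad \mu=\frac{s+1}{2}, \qquad \tau=\frac{20n}{k} \leq \frac{n}{50}.
\]
Let $w_c(S)$ be the number of processors in $S$ that output $c$ when $S$ is a component and is given $c$.
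For a set $A$ of $h$ processors, define the \emph{deficit} $\delta_c(A)=q-w_c(A)$, and note that $\delta_c(A) \geq q-h \geq \mu$.
Call $c$ \emph{good} for $A$ if $\delta_c(A) \leq 2\tau$, and \emph{bad} otherwise.

\medskip\noindent\emph{Step 1: every set $A$ of $h$ processors has at least $\frac k2$ good values.}
Suppose not.
Divide the other processors as evenly as possible into two components $P$ and $Q$, so that $|P|,|Q| \leq 0.26n$.
Form a graph on the values by joining two of them if, in the network with components $A$, $P$ and $Q$,
more than $\tau$ processors output one of them when all inputs equal the other.
Any $b$ values span at most $\frac{bk}{20}$ edges, and so one of them has at most $\frac{k}{10}$ neighbours among the others.
Since $4(\frac{k}{10}+1) \leq \frac k2$, we can greedily choose five bad values, no two of which are joined.
If $c$ and $e$ are two of these, then components that are given $c$ contribute at most $\tau$ outputs $e$ in total.

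Apply Lemma~\ref{swap} to two of the five values, giving one to $A$ and the other to $P$ and $Q$.
The value given to $A$ is bad, so it cannot have a majority.
Hence one of the two values, say $c$, satisfies
\begin{equation} \label{PQ}
w_c(P)+w_c(Q) \geq q-\tau.
\end{equation}
Apply the lemma again, giving one value to $A$ and $P$ and the other to $Q$.
Since $|Q|+\tau<q$, one of the two values, say $c$, satisfies
\begin{equation} \label{AP}
w_c(A)+w_c(P) \geq q-\tau.
\end{equation}
Thus each of (\ref{PQ}) and (\ref{AP}) fails for at most one of the five values, and so three of them satisfy both.
For each such $c$, all of $w_c(A)$, $w_c(P)$ and $w_c(Q)$ are at least $q-\tau-0.26n>\frac n5$.

Now give these three values to $A$, $P$ and $Q$, one each.
Every other value is output fewer than $\frac{2n}{5}$ times.
The value $c$ given to $A$ is output at most $w_c(A)+2\tau<q$ times,
and the values given to $P$ and $Q$ are each output at most $0.26n+2\tau<q$ times.
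So there is no majority, which is a contradiction.

\medskip\noindent\emph{Step 2: comparing the deficits of disjoint sets.}
For each integer $i \geq 0$, let $V_i(A)$ be the set of good values $c$ with $2^i\mu \leq \delta_c(A)<2^{i+1}\mu$.
We claim that, if $A$ and $B$ are disjoint sets of $h$ processors and $i \leq j$, then we cannot have both
\begin{equation} \label{clash}
|V_i(A)| \geq 2^{j-i+3} \quad \textrm{and} \quad |V_j(B)| \geq 8.
\end{equation}

Suppose that we do.
Let the remaining $s$ processors, if there are any, form a third component with fixed inputs.
Since $s<2\mu$, at most three values are output more than $\frac{\mu}{2}$ times in that component.
Discard these from $V_i(A)$ and $V_j(B)$,
and let $e$ be a remaining value of $V_j(B)$ with the largest deficit.
By interchanging $A$ and $B$ if necessary when $i=j$,
we may assume that $\delta_c(A) \leq \delta_e(B)$ for every remaining $c \in V_i(A)$.

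Give $e$ to $B$, and give any remaining $c \in V_i(A)\setminus\{e\}$ to $A$.
Each of $c$ and $e$ is output at least $q-2\tau>0.46n$ times, so one of them is the majority value.
The set $A$ has $h-w_c(A) \leq \delta_c(A)-\mu$ outputs other than $c$, so the number of outputs $e$ is at most
\[
(q-\delta_e(B))+(\delta_c(A)-\mu)+\frac{\mu}{2}<q.
\]
Hence $c$ is the majority value,
and so at least $\delta_c(A)-\frac{\mu}{2} \geq 2^{i-1}\mu$ processors in $B$ output $c$.

The outputs in $B$ do not depend on $c$, and there are at least $2^{j-i+3}-4 \geq 2^{j-i+2}$ choices for $c$.
Thus $B$ has at least $2^{j+1}\mu$ outputs other than $e$.
But it has only $h-w_e(B)<\delta_e(B)<2^{j+1}\mu$ of these, and the claim follows.

\medskip\noindent\emph{Step 3: colouring.}
Let $\ell=\lfloor \frac{\Lambda+5}{s+2} \rfloor+1$, so that $(s+2)\ell>\Lambda+5$.
For a positive integer $t$, say that $A$ \emph{admits colour $t$} if $|V_i(A)| \geq 2^{t\ell-i+2}$ for some $0 \leq i<t\ell$.
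Two disjoint sets cannot admit the same colour, since the two indices involved would then satisfy~(\ref{clash}).

If $V_i(A)$ is non-empty, then
\begin{equation} \label{range}
2^i \leq \frac{2\tau}{\mu} = \frac{80}{k}\,2^{\Lambda}.
\end{equation}
So, if $A$ admits colour $t$, then $2^{t\ell+2} \leq 2^i k \leq 80\cdot2^{\Lambda}$.
This gives $t\ell<\Lambda+5$, and hence $t \leq s+1$.
Since $s+1=n-2h+1$, Lov\'asz's theorem shows that some set $A$ of $h$ processors admits no colour.
For this $A$ and every $t \geq 1$, we have
\[
\sum_{i=(t-1)\ell}^{t\ell-1}|V_i(A)|<2^{\ell+3}.
\]
By (\ref{range}), $V_i(A)$ is empty unless $i \leq \Lambda-3$,
so at most $\min\{s+2,\Lambda\}$ of these sums are non-zero.
Step 1 now gives $k \leq \min\{s+2,\Lambda\}\,2^{\ell+4}$.
Since $\ell+4 \leq \frac{\Lambda}{s+2}+7.5$ and $2^{7.5}<500$, the proof is complete.
\qedbox

\begin{Corollary} \label{values}
Fix $m \geq 3$, and let $n=2h+s$ tend to infinity.
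Let $k^*$ be the largest number of values for which a deterministic protocol reaches majority agreement
in every network with at most $m$ components, one of which has at least $h$ processors. \\
(a) If $s \geq 0$ is fixed, then $k^*=\Theta(n^{1/(s+2)})$. \\
(b) If $\log_2 n \leq s \leq \frac{n}{200}$, then $k^*=\Theta(\log\frac ns)$.
\end{Corollary}
\textbf{Proof}
Both upper bounds follow from Theorem~\ref{three}, since in (b) we have $n^{1/(s+2)} \leq 2$.
The lower bound in (a) follows from Theorem~\ref{ranks}.
For (b), take $\alpha=\frac hn$ and any $k \geq 3$ with $2^k<\frac{n}{s+2m}$.
Then
\[
\beta_k(\alpha)-\frac12 = \frac{(1-\alpha)^k-s/n}{2(1-(1-\alpha)^k)} \geq \frac12\left(2^{-k}-\frac sn\right)>\frac mn,
\]
and so Theorem~\ref{possible}(a) gives majority agreement.
\qedbox

\section{Concluding Remarks}

We have seen that majority agreement remains possible without a majority component when the network is unknown,
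provided that the components are not too numerous or that a small probability of error is allowed.
The price of not knowing the network is exponential, however.
For small fixed $\varepsilon>0$, a component of size $(\frac12-\varepsilon)n$ supports about $\frac{1}{2\varepsilon}$ values
under Dowden's protocol, but only about $\log_2\frac{1}{\varepsilon}$ values in an unknown network.

The number of components in Theorem~\ref{impossible} comes from a compactness argument, and we have no explicit bound for it.
Corollary~\ref{values} shows that three components already force the logarithmic order,
but we have not determined the exact threshold for a prescribed small number of components.
In particular, it would be interesting to know whether the ternary threshold is still $\frac{3-\sqrt5}{2}$
when the network is known to have at most three components.
We have also left open the critical case $\alpha=\alpha_k$.

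\end{document}
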